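# Volumetric Exponential Mechanism: Toward Private Learning of Networks and Forests at Nearly Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, a one-hidden-layer ReLU network or an oblique forest with $p$ parameters can be learned from $\tilde O(p)$ examples. The published distribution-free bounds under differential privacy are polynomially larger. We close this gap with the volumetric exponential mechanism (VEM), which samples all parameters at once from a data-dependent density. It applies to every bounded loss that is computed by a constant number of stages of linear tests on the parameters. Its excess empirical loss is $\tilde O(p/\epsilon)$, with polylogarithmic dependence on the number of tests and on the bit length of the data. As a result, shallow ReLU networks, constant-depth threshold networks and oblique forests are properly and agnostically learnable under $(\epsilon,\delta)$-differential privacy from $\tilde O(p/\alpha^2+p/(\alpha\epsilon))$ examples, with no margin or norm assumption. For ReLU networks and oblique forests, this is optimal up to logarithmic factors. The mechanism is not claimed to be computationally efficient.

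## 1 Introduction

Many standard predictors are evaluated by asking on which side of some hyperplanes their parameter vector lies. An oblique forest first tests its splits and then tests the sum of the leaf values reached. A one-hidden-layer ReLU network first tests which units are active and then tests its output, which is now linear in the weights. Such models are often trained on sensitive records, so it matters how many extra examples differential privacy costs.

There are two main approaches, and each loses a polynomial factor. The first applies the exponential mechanism to all hypotheses [3, 4]. On $d$-dimensional inputs with $b$-bit coordinates, this gives a bound of order $pdb$ rather than $p$. The second fixes one parameter or component at a time [7–11]. This nearly removes the dependence on $b$, but errors and privacy losses both accumulate over the components. Nissim, Tsfadia and Yan [9] left the reduction of the dimension dependence as an open question, already for a single halfspace.

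Must privacy cost more than the number of parameters? We show that for these models it need not, up to logarithms. We keep a single softmax selection and change its base measure to a volume element built from the hyperplanes of the data. This measure gives substantial mass even to extremely thin regions of parameter space. By itself it is not private, because it has spikes near individual records. We therefore let each record be down-weighted at a convex price. The main step is to prove that the sampled point almost never needs the largest allowed down-weighting.

There are three contributions: **1)** a private sampler that minimizes any stable score defined by linear tests, with error $\tilde O(p/\epsilon)$; **2)** an extension to tests that are chosen adaptively in several stages; **3)** nearly optimal sample complexity for private, proper, agnostic learning of shallow ReLU networks and oblique forests. We know of no published bound for either class that is nearly linear in $p$.

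## 2 Related Work

### 2.1 Private Learning of Geometric Classes

Thresholds on a domain of size $T$ need $\Omega(\log^*T)$ examples under approximate privacy [5], so some dependence on the bit length is unavoidable. Nearly matching bounds are known, and they extend to axis-aligned rectangles with linear dependence on the dimension [6, 12]. For halfspaces, Kaplan et al. [8], following Beimel et al. [7], obtained $\tilde O(d^{2.5}2^{O(\log^*T)})$, and Nissim et al. [9] obtained $\tilde O(d^{5.5}\log^*T)$. Alon et al. [10] proved closure under Boolean combinations, with overhead polynomial in the number of components. Karni and Tsfadia [11] developed the component-wise approach further for both problems. Planar polygons with $s$ edges can be learned from $\tilde O(sb)$ examples [13].

For general classes, Moran and Yan [14] proved a bound nearly linear in the Littlestone dimension. That dimension is already of order $d^2b$ for halfspaces on a grid (see [9]). Yu, Deng and Liu [15] characterized private sample complexity by a neighborhood-growth parameter. We do not know of an evaluation of it for the classes studied here.

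Several of our ingredients are borrowed. The determinant of the log-barrier Hessian underlies Vaidya's volumetric barrier [16]. Our record weights are a constrained variant of Lewis weights [17] and are related to Forster's scaling [18]. Brown, Hopkins and Smith [19] controlled leverage scores to obtain stability for private estimation. Scoring a partial choice by its best completion appears in [7, 10], and in the multinomial random forest [20], which scores a feature by its best split value. The new part is the data-dependent density and its privacy analysis.

### 2.2 Privacy-Preservation

Two datasets of $n$ records are neighbors if they differ in one record. Throughout, $\epsilon,\delta,\beta\in(0,1)$.

**Definition 1 (Differential Privacy [1, 2]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $D,D'$ and all events $E$,
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta .$$

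We use two standard facts [2, 3].

**Property 1 (Exponential Mechanism).** Let a score on a finite set $\Sigma$ change by at most 1 between neighbors. Sampling with probability proportional to $\exp(-\epsilon\cdot\text{score}/2)$ is $(\epsilon,0)$-private. With probability $1-\beta$, the sampled score is within $(2/\epsilon)\ln(|\Sigma|/\beta)$ of the minimum.

**Property 2 (Sequential Composition).** An adaptive sequence of $(\epsilon_i,\delta_i)$-private mechanisms is $(\sum\epsilon_i,\sum\delta_i)$-private.

## 3 Volumetric Exponential Mechanism

### 3.1 Models and Scores

A **test** is an affine function $u_i(\theta)=\langle a_i,\theta\rangle-b_i$ on $\mathbb R^p$, normalized so that $\|a_i\|=1$. Its outcome is $\mathbb I\{u_i(\theta)\ge0\}$.

**Definition 2 (Staged Linear Model).** A hypothesis is a pair $(\sigma,\theta)$, where the structure $\sigma$ lies in a finite set $\Sigma$ and $\theta\in\mathbb R^p$. A record $z$ is evaluated in $h$ stages. The tests of each stage are determined by $z$, $\sigma$ and the earlier outcomes, and every history of outcomes involves at most $M$ tests in total. The loss $\ell(z,\sigma,\theta)\in[0,1]$ is determined by $z$, $\sigma$ and all the outcomes.

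Fix a resolution $\eta\in(0,1/2]$ and let $L=\ln(1+1/\eta)$. Set $\ell^\eta=\ell$ if every executed test has $|u_i(\theta)|\ge\eta$, and $\ell^\eta=1$ otherwise. Define
$$\mathrm{OPT}_\eta(D)=\min_\sigma\inf_{\|\theta\|\le1}\sum_{z\in D}\ell^\eta(z,\sigma,\theta).$$
Our bounds depend on $\eta$ only through $\ln L$. This will allow us to remove the margin and the norm constraint in Section 5.

The sampler works with **fixed lists**: each record $z$ determines a list of at most $M$ tests, written $i\in z$. Let $\chi_i(\theta)$ be $u_i(\theta)/\eta$ clipped to $[-1,1]$, and define the pseudometric
$$\Delta_z(\theta,\theta')=\min\Big\{1,\max_{i\in z}|\chi_i(\theta)-\chi_i(\theta')|\Big\}.$$

**Definition 3 (Admissible Score).** A score $F_D:\mathbb R^p\to\mathbb R$ is admissible if $|F_D-F_{D'}|\le1$ for neighbors and
$$|F_D(\theta)-F_D(\theta')|\le\sum_{z\in D}\Delta_z(\theta,\theta').$$

### 3.2 Density Construction

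For a large absolute constant $C_0$, put
$$q=\Big\lceil C_0\ln\frac{2nMpL}{\epsilon\delta}\Big\rceil,\qquad \Lambda=q^8,\qquad \gamma=\frac{\epsilon}{4\Lambda},\qquad \lambda=\frac{\epsilon}{1200q^2}.$$
The density is built in three steps.

- **Local geometry.** Let $r_i(\theta)=|u_i(\theta)|+\eta$ and $G_z(\theta)=\sum_{i\in z}a_ia_i^\top/r_i(\theta)^2$.
- **Reweighting.** Let $\varphi(x)=\gamma\Lambda(e^{x/\Lambda}-1)$. For a family $G=(G_z)$ of positive semidefinite matrices, define
$$H_t(G)=I+\sum_z e^{-t_z}G_z,\qquad \Psi_G(t)=\ln\det H_t(G)+\sum_z\varphi(t_z),\qquad f(G)=\min_{t\in[0,\Lambda]^n}\Psi_G(t).$$
- **Sampling.** Output $\theta$ with density $w_D(\theta)/Z_D$, where $Z_D=\int w_D$ and
$$w_D(\theta)=\exp\Big(\tfrac12f(G(\theta))-\lambda F_D(\theta)-\|\theta\|\Big).$$

We show in (15) below that $Z_D$ is finite.

### 3.3 Training

To train a staged model, first choose $\sigma$ by Property 1, with budget $\epsilon/2$ and score $\inf_{\|\vartheta\|\le1}\sum_z\ell^\eta(z,\sigma,\vartheta)$. Set $\ell_0(z,\vartheta)=\ell^\eta(z,\sigma,\vartheta)$. Then, for $l=1,\dots,h$:

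- Append the stage-$l$ tests of $z$ to its list. To determine them, use the outcomes of each earlier stage $j$ at $\theta^{(j)}$. Let $\Delta^l_z$ be the pseudometric of the enlarged list.
- Draw $\theta^{(l)}$ by VEM, with budget $(\epsilon/(2h),\delta/h)$ and score
$$F^l(\theta)=\inf_{\|\vartheta\|\le1}\sum_z\max\{\ell_{l-1}(z,\vartheta),\Delta_z^l(\theta,\vartheta)\}.$$
- Set $\ell_l(z,\vartheta)=\max\{\ell_{l-1}(z,\vartheta),\Delta_z^l(\theta^{(l)},\vartheta)\}$.

The output is $(\sigma,\theta^{(h)})$.

## 4 Privacy-Preservation and Accuracy Theorems

Full proofs are in the Appendix. We write
$$Q=e^q,\qquad S=q^7,\qquad V=e^{2q^5},\qquad \bar G=\sum_zG_z,\qquad \|v\|_A^2=v^\top Av.$$
The constant $C_0$ is large enough that each fixed polynomial in $n,M,p,L,1/\epsilon,1/\delta,q$ used below is at most $Q^{1/100}$.

### 4.1 Privacy-Preservation

#### 4.1.1 Preliminaries

By Cauchy–Binet, $\det H_t$ is a polynomial in the variables $e^{-t_z}$ with nonnegative coefficients, so $\ln\det H_t$ is convex in $t$. Hence $\Psi_G$ is $\mu$-strongly convex on the box, where $\mu=\gamma/\Lambda$. Denote its minimizer by $t(G)$, and put $K(G)=H_{t(G)}(G)$. Both are continuous in $G$.

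The **leverage** of a record is $c_z=e^{-t_z}\operatorname{tr}(G_zH_t^{-1})$. We have $\partial\Psi_G/\partial t_z=\varphi'(t_z)-c_z$, where $\varphi'(x)=\gamma e^{x/\Lambda}\in[\gamma,3\gamma]$ on $[0,\Lambda]$. Thus $t(G)$ is characterized by
$$t_z>0\ \Rightarrow\ c_z\ge\varphi'(t_z),\qquad\quad t_z<\Lambda\ \Rightarrow\ c_z\le\varphi'(t_z).\tag{1}$$
Call $G$ **saturated** if $t_z(G)=\Lambda$ for some $z$. Call $\theta$ saturated if $G(\theta)$ is.

**Lemma 1.** Let $G_{-z}$ omit record $z$. Then $f(G_{-z})\le f(G)$. If $t_z(G)<\Lambda$, then also $f(G)\le f(G_{-z})+3\epsilon/4$.

**Lemma 2.** Let $K=K(G)$ and $K'=K(G')$.

(a) If $e^{-\zeta}G_z\preceq G'_z\preceq e^\zeta G_z$ for all $z$, with $\zeta\le Q^{-2}$, then $e^{-1/p}K\preceq K'\preceq e^{1/p}K$.

(b) If $G'_z\succeq G_z/2$ for all $z$ and $H_{t(G)}(G')\preceq Q^8K$, then $V^{-1}K\preceq K'\preceq VK$.

Lemma 1 says that one record has little effect away from saturated points. Lemma 2 says that $K$ survives both small and polynomially large perturbations.

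#### 4.1.2 Sketch Proof of the Privacy

It remains to show that saturated points carry little mass. There are three steps: **(1)** at a saturated point, find a few directions along which moving away gains a large factor; **(2)** bound how much mass can arrive at any one destination; **(3)** compare the two by double counting.

For step (1), let $\tau_j=jS$ for $0\le j\le q-1$. Let $t^j$ minimize $\ln\det H_t(G)+\sum_z\varphi_j(t_z)$ over $[0,\infty)^n$, where $\varphi_j(0)=0$ and $\varphi_j'(x)=\varphi'(\min\{x,\tau_j\})$. The objective is coercive, so a minimizer exists. Define
$$H^j=H_{t^j}(G),\qquad m^j_z=\min\{t^j_z,\tau_j\},\qquad R_j=\{z:t_z^j>\tau_j\},\qquad \Gamma_j=\Psi_G(m^j)-f(G).$$
Let $k_j$ count the eigenvalues of $(H^j)^{-1}(I+\bar G)$ that are at least $e^{\tau_j-S/2}$. The move will have $k_j$ significant directions, disturb only the records in $R_j$, and gain $\Gamma_j$.

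**Lemma 3.** If $G$ is saturated, then some $j\in\{2,\dots,q-1\}$ satisfies
$$1\le k_j\le200\,\Gamma_j/q^6\qquad\text{and}\qquad\lambda|R_j|\le\Gamma_j/8.$$

Steps (2) and (3) are the next two lemmas. Let $g(\cdot\,;A)$ be the density of $N(0,A^{-1})$.

**Lemma 4.** For every $\theta'$ and every $A\succ0$,
$$\int_{\|\theta-\theta'\|\le1}g(\theta-\theta';A)\,\det\!\big(I+Q^{-2}A^{-1}\bar G(\theta)\big)^{1/2}\,d\theta\le2.$$

**Lemma 5.** For every dataset and every admissible score, VEM outputs a saturated point with probability at most $\delta/2$.

**Theorem 1.** VEM with an admissible score is $(\epsilon,\delta)$-differentially private.

### 4.2 Accuracy

**Theorem 2.** With probability at least $1-\beta$, the output of VEM with an admissible score satisfies
$$F_D(\theta)\le\min_{\|\vartheta\|\le1}F_D(\vartheta)+\frac{1200q^2}{\epsilon}\Big(pq^8+\ln\frac1\beta\Big).$$

**Theorem 3.** For every staged linear model, the procedure of Section 3.3 is $(\epsilon,\delta)$-differentially private. For every dataset, with probability at least $1-\beta$,
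$$\sum_{z\in D}\ell(z,\sigma,\theta^{(h)})\le\mathrm{OPT}_\eta(D)+O\!\left(\frac{h^2\big(p+\ln\frac1\beta\big)}{\epsilon}\ln^{10}\frac{2nMphL}{\epsilon\delta}+\frac{\ln|\Sigma|}{\epsilon}\right).$$

## 5 Applications

### 5.1 Networks and Forests

Let the inputs lie in $\{-2^b,\dots,2^b\}^d$, and use the zero-one loss. All weights, biases and leaf values below are unrestricted real numbers.

| Binary classifier | $p$ | $M$ | $h$ | $\ln\lvert\Sigma\rvert$ |
|---|---|---|---|---|
| ReLU network, one hidden layer of $s$ units | $s(d+1)+1$ | $s+1$ | 2 | $\ln(s+1)$ |
| $s$ ReLU filters, sum-pooled over $P$ patches of size $d_0$ | $s(d_0+1)+1$ | $sP+1$ | 2 | $\ln(s+1)$ |
| Threshold network of depth $h$, with $p$ weights and biases | $p$ | $\le p$ | $h$ | 0 |
| Oblique forest with $s$ splits | $\le s(d+3)$ | $s+1$ | 2 | $O(s)$ |
| Axis-aligned forest with $s$ splits | $\le3s$ | $s+1$ | 2 | $O(s\ln 2d)$ |

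For the ReLU models, positive homogeneity reduces the output weights to $\pm1$, and $\sigma$ records how many are positive. Once the active units are known, the output is linear in the remaining parameters. In a threshold network, each gate is linear in its own weights once the earlier gates are known. For a forest, $\sigma$ records the tree shapes and any split features, and the prediction is the sign of the sum of the leaf values reached.

**Corollary 1.** Each class in the table has a proper $(\epsilon,\delta)$-private agnostic learner with excess error $\alpha$ and confidence $1-\beta$ that uses
$$\tilde O\!\left(\frac{hp+\ln|\Sigma|}{\alpha^2}+\frac{h^2p+\ln|\Sigma|}{\alpha\epsilon}\right)$$
examples. In the realizable case, the first term can be dropped. Here $\tilde O$ hides factors polylogarithmic in $p,M,h,b,\ln(2|\Sigma|),1/\alpha,1/\beta,1/\epsilon$ and $1/\delta$.

The second row shows that the cost is governed by the parameters. The number of tests that share them enters only through logarithms.

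### 5.2 Optimality

The following bound combines standard arguments.

**Proposition 1.** Let $v=d\lfloor s/3\rfloor\ge2$, $2^b\ge2v$, $\delta\le\epsilon$ and $\alpha\le1/4$. Consider one-hidden-layer ReLU networks with $s$ units, or oblique forests with $s$ splits. Each class has VC dimension at least $v$. Every $(\epsilon,\delta)$-private learner for it, proper or not, with expected error at most $\alpha$ in the realizable case needs at least $(v-1)/(16\alpha\epsilon)$ examples.

Together with the non-private agnostic lower bound $\Omega(v/\alpha^2)$ [21], this matches Corollary 1 for both classes up to logarithmic factors.

## 6 Conclusion

For models evaluated by a constant number of stages of linear tests, private empirical risk minimization costs a nearly linear number of records. This determines the private sample complexity of shallow ReLU networks and oblique forests up to logarithms. Three limitations remain. We give no efficient sampler. The dependence on the bit length is polylogarithmic, whereas the lower bound for thresholds is an iterated logarithm. Deeper ReLU networks are not covered, because their tests are not linear in the parameters.

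## 7 Broader Impact

The results show that, in principle, these models can be trained privately with little additional data. The guarantees assume exact sampling, and the constants and logarithmic factors are large. An approximate implementation would need its own privacy analysis.

# Appendix

## A Omitted Proofs

We use the following observation twice. For $\zeta\le1/3$,
$$|u_i(\theta')-u_i(\theta)|\le\zeta\, r_i(\theta)\quad\Longrightarrow\quad|\chi_i(\theta')-\chi_i(\theta)|\le3\zeta.\tag{2}$$
Indeed, if $|u_i(\theta)|\ge2\eta$, the two clipped values coincide. Otherwise $r_i(\theta)\le3\eta$.

### A.1 The Proof of Lemma 1

The first claim holds because $G_z\succeq0$ and $\varphi\ge0$.

For the second, write $t,K,c$ for the optimal quantities of $G$, and $t^\circ,K^\circ,c^\circ$ for those of $G_{-z}$. By (1), $c_z\le3\gamma$, so $e^{-t_z}G_z\preceq3\gamma K$. Let $\xi=\max\{0,\max_{y\ne z}(t^\circ_y-t_y)\}$. Then
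$$K^\circ\succeq e^{-\xi}(1-3\gamma)K .$$
If $\xi>0$ is attained at $y$, then $t_y^\circ>0$ and $t_y<\Lambda$. Hence
$$\varphi'(t_y^\circ)\le c_y^\circ\le\frac{c_y}{1-3\gamma}\le\frac{\varphi'(t_y)}{1-3\gamma}.$$
It follows that $\xi\le-\Lambda\ln(1-3\gamma)\le1$, and so $K^\circ\succeq K/3$.

Evaluate $\Psi_G$ at $t^\circ$ extended by $t_z$, and use $\ln\det(I+A)\le\operatorname{tr}A$. This gives
$$f(G)-f(G_{-z})\le\varphi(t_z)+3c_z\le2\gamma\Lambda+9\gamma\le3\epsilon/4.\qquad\square$$

### A.2 The Proof of Lemma 2

Write $t=t(G)$ and $t'=t(G')$, with leverages $c$ and $c'$.

**(a)** We have $|\Psi_G-\Psi_{G'}|\le p\zeta$ everywhere. Strong convexity gives $\|t-t'\|^2\le4p\zeta/\mu$. So $K$ and $K'$ agree within a factor $\exp(\zeta+2\sqrt{p\zeta/\mu})\le e^{1/p}$.

**(b)** It suffices to show $\|t-t'\|_\infty\le q^5$, since then $\frac12e^{-q^5}K\preceq K'\preceq e^{q^5}Q^8K$.

Treat the summand $I$ as an extra record with $t_0=t_0'=0$. Then $c$ and $c'$ are measures on the records, each of total mass $p$. Put $U_x=\{z:t_z-t_z'>x\}$. We claim that, for every real $x$,
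$$c(U_{x+12q})\le c'(U_x)+\zeta,\qquad\text{where }\zeta=\sqrt2\,pQ^{-2}.\tag{3}$$

Apply a congruence to all matrices so that $K$ is the identity and $K'=\operatorname{diag}(\kappa_1,\dots,\kappa_p)$. Leverages are unchanged. Let
$$C=\sum_{z\in U_{x+12q}}e^{-t_z}G_z,\qquad C'=\sum_{z\notin U_x}e^{-t'_z}G'_z.$$
We have $C\preceq K$ and $C'\preceq K'$. The hypotheses also give $C\preceq2e^{-x-12q}K'$ and $C'\preceq e^xQ^8K$. Therefore
$$C_{ii}+\frac{C'_{ii}}{\kappa_i}\le\min\{1,2e^{-x-12q}\kappa_i\}+\min\{1,e^xQ^8/\kappa_i\}\le1+\sqrt2\,Q^{-2}.$$
Summing over $i$ gives $c(U_{x+12q})+p-c'(U_x)\le p+\zeta$, which is (3).

Let $\nu(U)=\sum_{z\in U}\varphi'(t_z)$, $x_i=q^5/2+12qi$ and $\rho=e^{-1/(2q^3)}$. On $U_{x_i}$, condition (1) gives $c_z\ge\varphi'(t_z)$ and $c_z'\le\varphi'(t'_z)\le\rho\varphi'(t_z)$. So (3) implies
$$\nu(U_{x_{i+1}})\le\rho\,\nu(U_{x_i})+\zeta.$$

Let $W_i$ be the complement of $U_{-x_i}$. On $W_i$, condition (1) gives $c_z\le\varphi'(t_z)$ and $c'_z\ge\rho^{-1}\varphi'(t_z)$. Taking complements in (3) gives $c'(W_{i+1})\le c(W_i)+\zeta$. Hence
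$$\nu(W_{i+1})\le\rho\,\nu(W_i)+\zeta.$$

Take $i=\lfloor q^4/24\rfloor$, so that $x_i\le q^5$. Both $\nu(U_{x_i})$ and $\nu(W_i)$ are at most $3\gamma ne^{-q/50}+q^4\zeta<\gamma$. Every record has $\nu$-mass at least $\gamma$, so both sets are empty. $\square$

### A.3 The Proof of Lemma 3

The leverages $c^j$ at $t^j$ satisfy
$$c^j_z\le\varphi'(m^j_z),\quad\text{with equality if }t^j_z>0.\tag{4}$$

**Comparison of levels.** We show that $t^j\le t^{j-1}$ coordinatewise. Suppose instead that $\xi=\max_z(t^j_z-t_z^{j-1})>0$ is attained at $z$. The summand $I$ makes the inequality $H^j\succ e^{-\xi}H^{j-1}$ strict. Since $c_z^j>0$, this gives $c^j_z<c_z^{j-1}$. But (4) gives
$$c_z^j=\varphi'(m^j_z)\ge\varphi'(m_z^{j-1})\ge c_z^{j-1},$$
a contradiction. The same argument, using (1), shows $t(G)\le t^j$. Thus
$$H^{j-1}\preceq H^j\preceq K(G).$$

If $t_z(G)=\Lambda$, then (1) now gives $\operatorname{tr}(G_z(H^j)^{-1})\ge\gamma e^\Lambda\ge pe^{\tau_j}$. So $k_j\ge1$ for every $j$.

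**The number of records.** Strong convexity gives $\|m^j-t(G)\|^2\le2\Gamma_j/\mu$. On $R_j$ we have $m_z^j-m_z^{j-1}\ge S$. For $j\ge1$ it follows that $S^2|R_j|\le4(\Gamma_j+\Gamma_{j-1})/\mu$, that is,
$$\gamma|R_j|\le4(\Gamma_j+\Gamma_{j-1})/q^6.\tag{5}$$

**The number of directions.** Let $j\ge2$, $R=R_{j-1}$ and $\tau=\tau_{j-1}$. Define
$$\tilde t=m^{j-1}+\tfrac S4\mathbf 1_R,\qquad A=I+\sum_{z\notin R}e^{-t_z^{j-1}}G_z,\qquad C=e^{-\tau-S/4}\sum_{z\in R}G_z.$$
Then $\tilde t\in[0,\Lambda]^n$ and $H_{\tilde t}=A+C$. Moreover,
$$A\preceq H^j\qquad\text{and}\qquad I+\bar G\preceq e^\tau A+e^{\tau+S/4}C.$$

On a subspace of dimension $k_j$, the quadratic form $I+\bar G$ is at least $e^{\tau+S/2}A$. On that subspace $C\ge A$. So the total leverage of $R$ at $\tilde t$ satisfies $\operatorname{tr}(C(A+C)^{-1})\ge k_j/2$. By convexity,
$$\Gamma_{j-1}\ge\Psi_G(m^{j-1})-\Psi_G(\tilde t)\ge\frac S4\Big(\frac{k_j}2-3\gamma|R|\Big).$$
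Put $E_j=\Gamma_{j-1}+\Gamma_{j-2}$. Applying (5) at level $j-1$ gives
$$1\le k_j\le8\Gamma_{j-1}/S+24E_j/q^6\le25E_j/q^6.\tag{6}$$

**Choice of level.** Every $\Gamma_j$ is at most $p\Lambda+n\le e^{q/4}$. Suppose $\Gamma_j<E_j/8$ for all $2\le j\le q-1$. Induction gives $\Gamma_j\le2^{1-j}e^{q/4}$, so $E_{q-1}<1$, contradicting (6).

Hence some $j$ has $E_j\le8\Gamma_j$. For this $j$, (6) gives $k_j\le200\Gamma_j/q^6$. Also (5) gives $|R_j|\le144q^2\Gamma_j/\epsilon$, so $\lambda|R_j|\le\Gamma_j/8$. $\square$

### A.4 The Proof of Lemma 4

For a set $T$ of tests, let $a_T$ be the matrix whose columns are their normals. By Cauchy–Binet and subadditivity of the square root,
$$\det\!\big(I+Q^{-2}A^{-1}\bar G(\theta)\big)^{1/2}\le\sum_TQ^{-|T|}\frac{\det(a_T^\top A^{-1}a_T)^{1/2}}{\prod_{i\in T}r_i(\theta)}.$$
Only sets with linearly independent normals contribute. For such a set, the vector $(u_i(\theta))_{i\in T}$ has, under the Gaussian, density at most
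$$(2\pi)^{-|T|/2}\det(a_T^\top A^{-1}a_T)^{-1/2}.$$

On the unit ball around $\theta'$, each $u_i$ ranges over an interval of length 2. The integral of $1/(|u|+\eta)$ over such an interval is at most $2L$. So $T$ contributes at most $(L/Q)^{|T|}$, and the total is at most $(1+L/Q)^{nM}\le2$. $\square$

### A.5 The Proof of Lemma 5

Write $w=w_D$. For $2\le j\le q-1$, let $A_j(\theta')=e^{\tau_j}V^{-1}K(G(\theta'))$, and define
$$P_j(\theta',\theta)=\mathbb I\{\|\theta-\theta'\|\le1\}\;g\big(\theta-\theta';A_j(\theta')\big)\;\det\!\big(I+Q^{-2}A_j(\theta')^{-1}\bar G(\theta)\big)^{1/2}.$$
We show that every saturated $\theta$ has a level $j$ with
$$\int w(\theta')P_j(\theta',\theta)\,d\theta'\ge Q\,w(\theta).\tag{7}$$
This implies the lemma. Sum over $j$, integrate over the saturated points, and apply Tonelli's theorem and Lemma 4. The result is $Q\int_{\rm saturated}w\le2qZ_D$, and $2q/Q\le\delta/2$.

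Fix a saturated $\theta$. Put $G=G(\theta)$ and $r_i=r_i(\theta)$. Take $j$ from Lemma 3, and drop it from the notation $\tau,t,m,R,H,\Gamma,k$. Let
$$B=e^\tau H,\qquad \hat G_z=e^{m_z-t_z}G_z.$$
Then $H_m(\hat G)=H$. By (4), $m$ satisfies (1) for $\hat G$, so $t(\hat G)=m$ and $K(\hat G)=H$. Since $H_m(G)\preceq H+e^{-\tau}\bar G$,
$$f(G)=\Psi_G(m)-\Gamma\le f(\hat G)+\ln\det(I+B^{-1}\bar G)-\Gamma.\tag{8}$$

Split $\mathbb R^p=Y\oplus X$ along the $B$-orthogonal eigenspaces of $B^{-1}(I+\bar G)$. The space $Y$ collects the eigenvalues that are at least $e^{-S/2}$, and has dimension $k$. Volumes and Gaussian densities below are taken in $B$-orthonormal coordinates. This does not change the integral in (7), because the two Jacobians cancel.

**Step 1: the weight after a move.** Consider $\theta'=\theta+y+x$, where
$$y\in Y,\quad\|y\|_B\le1/Q,\qquad x\in X,\quad\|x\|_B\le e^{S/8}.$$
For $i\in z$ we have $a_ia_i^\top/r_i^2\preceq e^{t_z-\tau}B$ and $a_ia_i^\top/r_i^2\preceq I+\bar G$. These give
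$$|\langle a_i,y\rangle|\le r_i\,e^{(t_z-m_z)/2}/Q,\qquad|\langle a_i,x\rangle|\le r_i\,e^{-S/8}.\tag{9}$$

We now bound the three factors of $w(\theta')$.

- By (9), $G_z(\theta')\succeq(1+2/Q)^{-2}\hat G_z$ for all $z$. So $f(G(\theta'))\ge f(\hat G)-1$.
- Outside $R$ we have $t_z=m_z$. So (2) and (9) give $F_D(\theta')\le F_D(\theta)+|R|+1$.
- Since $B\succeq e^{2S}I$, we have $\|\theta'-\theta\|\le1$.

Together with (8), these yield
$$w(\theta')\ge w(\theta)\,e^{\Gamma/2-\lambda|R|-3}\,\det(I+B^{-1}\bar G)^{-1/2}.\tag{10}$$

**Step 2: choosing $y$.** Draw $y$ from the centered Gaussian on $Y$ with covariance $Q^{-4}$ times the identity. Then $u_i(\theta+y)$ is normal with mean $u_i(\theta)$ and some standard deviation $\rho_i$.

A variable $N\sim N(u,\rho^2)$ satisfies
$$\Pr\big[|N|<(|u|+\rho)/Q\big]\le2/Q.$$
For $\rho=0$ this is trivial. For $|u|\le\rho$, bound the density by its maximum. For $|u|>\rho$, the interval has length at most $4|u|/Q$, and the density on it is at most $e^{-u^2/(8\rho^2)}/(\rho\sqrt{2\pi})$.

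By a union bound and Markov's inequality, with probability at least $1/2$,
$$\|y\|_B\le1/Q\qquad\text{and}\qquad r_i(\theta+y)\ge(r_i+\rho_i)/Q\ \text{ for all }i.\tag{11}$$
The density of $y$ is at most $Q^{2k}$. So the set $\mathcal Y$ where (11) holds has volume at least $Q^{-2k}/2$.

Fix $y\in\mathcal Y$. With respect to $\|\cdot\|_B$, the functional $a_i$ has norm $Q^2\rho_i$ on $Y$ and norm at most $r_i$ on $X$. By (11), $\|a_i\|_{B^{-1}}\le Q^3r_i(\theta+y)$. Therefore $\bar G(\theta+y)\preceq nMQ^6B$. For $z\notin R$, (9) also gives $G_z(\theta+y)\preceq2G_z$. Hence
$$H_m(G(\theta+y))\preceq2H+nMQ^6H\preceq Q^8H.$$
By Step 1, $G_z(\theta+y)\succeq\hat G_z/2$ for all $z$. Lemma 2(b), applied to $\hat G$ and $G(\theta+y)$, gives
$$V^{-2}B\preceq A\preceq B,\qquad\text{where }A=A_j(\theta+y).\tag{12}$$

**Step 3: integrating over $x$.** Keep $y$, and hence $A$, fixed. By (12), the $Y$-marginal of $N(0,A^{-1})$ has covariance between the identity and $V^2$ times the identity. Its density at $y$ is therefore at least $(2\pi)^{-k/2}V^{-k}e^{-1/2}$.

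Conditionally on $y$, the quantity $\|y+x\|_A^2$ is a constant at most 1 plus a $\chi^2_{p-k}$ variable. So the set $\mathcal X_y=\{x\in X:\|y+x\|_A^2\le3p\}$ satisfies
$$\int_{\mathcal X_y}g(y+x;A)\,dx\ge\tfrac12(2\pi)^{-k/2}V^{-k}e^{-1/2}.\tag{13}$$
If $X=\{0\}$, the integral means evaluation at $0$.

For $x\in\mathcal X_y$ we have $\|x\|_B\le V\sqrt{3p}\le e^{S/8}$, so Step 1 applies. By (9) and (11), the ratio $r_i(\theta')/r_i(\theta+y)$ is within $Qe^{-S/8}$ of 1. By Lemma 2(a), $A_j(\theta')$ and $A$ agree within a factor $e^{1/p}$. Consequently,
$$g(y+x;A_j(\theta'))\ge e^{-4}g(y+x;A),\qquad A_j(\theta')\preceq3B.$$

All but $k$ eigenvalues of $B^{-1}\bar G$ are at most $e^{-S/2}\le1/p$. Thus
$$\det\!\big(I+Q^{-2}A_j(\theta')^{-1}\bar G\big)\ge e^{-1}(3Q^2)^{-k}\det(I+B^{-1}\bar G).\tag{14}$$

**Step 4: combining the bounds.** Restrict the integral in (7) to $y\in\mathcal Y$ and $x\in\mathcal X_y$. The determinant in (10) cancels against the square root of (14). Using (13), the volume of $\mathcal Y$, and $k\ge1$, we obtain
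$$\int w(\theta')P_j(\theta',\theta)\,d\theta'\ge w(\theta)\exp\big(\Gamma/2-\lambda|R|-3kq^5\big).$$
By Lemma 3, the exponent is at least
$$\Gamma\Big(\frac12-\frac18-\frac{600}q\Big)\ge\frac\Gamma4\ge\frac{q^6}{800}\ge q.$$
This proves (7). $\square$

### A.6 The Proof of Theorem 1

Let $D,D'$ be neighbors, and let $\theta$ be unsaturated for $D$. Apply Lemma 1 to delete the differing record, and then its first claim to add the replacement. This gives
$$w_D(\theta)\le e^{3\epsilon/8+\lambda}w_{D'}(\theta)\le e^{\epsilon/2}w_{D'}(\theta).$$
Exchange $D$ and $D'$ and integrate over the points unsaturated for $D'$. By Lemma 5, $(1-\delta/2)Z_{D'}\le e^{\epsilon/2}Z_D$. Hence, for every event $E$,
$$\Pr\nolimits_D[E]\le\frac\delta2+\frac{e^\epsilon}{1-\delta/2}\Pr\nolimits_{D'}[E].$$
Multiplying by $1-\delta/2$ and using $\Pr_D[E]\le1$ gives $\Pr_D[E]\le e^\epsilon\Pr_{D'}[E]+\delta$. $\square$

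### A.7 The Proof of Theorem 2

Taking $t=0$ shows that $e^{f(G)}\le Q^{2p}\det(I+Q^{-2}\bar G)$. By Lemma 4 with $A=I$, the integral of $e^{f(G(\theta))/2}$ over the unit ball around any $\theta'$ is at most $2\sqrt e\,(2\pi)^{p/2}Q^p\le Q^{2p}$.

Multiply this bound by $e^{-\|\theta'\|}$ and integrate over $\theta'$. Since $\int e^{-\|\theta'\|}d\theta'$ equals $p!$ times the volume of the unit ball,
$$\int e^{f(G(\theta))/2-\|\theta\|}\,d\theta\le e\,p!\,Q^{2p}\le Q^{3p}.\tag{15}$$
An admissible score is bounded and continuous. So $Z_D$ is finite, and $F_D$ has a minimizer $\vartheta$ on the unit ball.

Let $A=I+\bar G(\vartheta)$. The ellipsoid $\|\theta-\vartheta\|_A\le1/Q$ has volume at least $Q^{-2p}(\det A)^{-1/2}$. On it, $\|\theta\|\le2$ and $|u_i(\theta)-u_i(\vartheta)|\le r_i(\vartheta)/Q$. Thus $F_D(\theta)\le F_D(\vartheta)+1$ by (2). Also $H_t(G(\theta))\succeq e^{-\Lambda}A/2$ for every $t$ in the box. Therefore
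$$Z_D\ge Q^{-3p}\exp\big(-\lambda F_D(\vartheta)-p\Lambda/2\big).$$
By (15), the probability that $F_D(\theta)>F_D(\vartheta)+(p\Lambda+\ln\frac1\beta)/\lambda$ is at most $Q^{6p}e^{-p\Lambda/2}\beta\le\beta$. $\square$

### A.8 The Proof of Theorem 3

**Privacy.** Given the earlier outputs, the list of $z$ and its summand in $F^l$ depend only on $z$. Each summand lies in $[0,1]$ and is 1-Lipschitz in $\theta$ for $\Delta_z^l$. So $F^l$ is admissible. The score for $\sigma$ also changes by at most 1 between neighbors. Privacy follows from Theorem 1 and Properties 1 and 2.

**Accuracy.** Let $O_l=\inf_{\|\vartheta\|\le1}\sum_z\ell_l(z,\vartheta)$. Then $O_l=F^l(\theta^{(l)})$ for $l\ge1$. Taking $\theta=\vartheta$ in the definition of $F^l$ shows that $\min_{\|\theta\|\le1}F^l(\theta)\le O_{l-1}$.

Apply Property 1 with failure probability $\beta/2$, and Theorem 2 with failure probability $\beta/(2h)$ in each round. Summing the errors bounds $O_h$ by the right-hand side of the theorem.

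It remains to prove $\ell(z,\sigma,\theta^{(h)})\le\ell_h(z,\vartheta)$ for all $z$ and $\vartheta$. We may assume $\ell_h(z,\vartheta)<1$. Then every test executed by $\vartheta$ has $\chi_i(\vartheta)=\pm1$, and $\Delta_z^l(\theta^{(l)},\vartheta)<1$ for every $l$.

By induction on $l$, the list in round $l$ consists of the tests that $\vartheta$ executes in stages $1,\dots,l$, and $\theta^{(l)}$ has the same outcomes on them as $\vartheta$. In particular, $\theta^{(h)}$ follows the same history as $\vartheta$. Hence
$$\ell(z,\sigma,\theta^{(h)})=\ell(z,\sigma,\vartheta)\le\ell_h(z,\vartheta).\qquad\square$$

### A.9 The Proof of Corollary 1

**Removing ties.** Each classifier in the table has parameters for which no executed test vanishes on the finite input grid. For threshold networks and forests, raise all biases and leaf values slightly. For the ReLU models, raise the output bias slightly and then perturb the hidden biases by a much smaller amount. Neither change affects any prediction.

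**Removing the margin and the norm constraint.** Before normalization, all tests have integer coefficients bounded by $2^{b'}$, where $b'=b+\lceil\log_2M\rceil$. Fix parameters as above. Maximize $\xi\le1$ over $(\theta,\xi)$, subject to $\pm u_i(\theta)\ge\xi$ for every executed test with its present sign. The optimum is positive.

An optimal solution is obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. By Cramer's rule it satisfies
$$\|\theta\|_\infty\le U,\qquad\xi\ge1/U,\qquad\text{where }U=((p+1)2^{b'})^{p+1}.$$
Rescale the parameter space by $1/(\sqrt p\,U)$. This solution then lies in the unit ball, at distance at least $U^{-3}$ from the hyperplane of every executed test.

With $\eta=U^{-3}$, the value $\mathrm{OPT}_\eta(D)$ is therefore the minimum number of mistakes over the whole class. Also $L=O(p(b'+\ln 2p))$. Theorem 3 gives excess empirical error $\tilde O((h^2p+\ln|\Sigma|)/(\epsilon n))$.

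**Generalization.** An arrangement of $N$ hyperplanes in $\mathbb R^p$ has at most $(2N+1)^p$ faces. Applying this once per stage bounds the number of labelings of $n$ inputs by $|\Sigma|(2nM+1)^{hp}$. So the VC dimension is $v=\tilde O(hp+\ln|\Sigma|)$.

By the VC bounds [21], $\tilde O(v/\alpha^2)$ examples make all empirical errors accurate to $\alpha/4$. In the realizable case, $\tilde O(v/\alpha)$ examples ensure that empirical error at most $\alpha/2$ implies true error at most $\alpha$. Both claims follow. $\square$

### A.10 The Proof of Proposition 1

**Shattering.** We use Baum's slab construction [22]. Take a prime $\pi\in[v,2v]$ and the grid points $(i,i^2,\dots,i^d)\bmod\pi$ for $1\le i\le v$. By the Vandermonde determinant, any $d+1$ or fewer of them are affinely independent. So any group of at most $d$ of them lies in a thin slab $\{|u|<\kappa\}$ that contains no other.

Two oblique splits detect such a slab. So do three ReLU units, through the function $(u+\kappa)_+-2u_++(u-\kappa)_+$. The positive points of any labeling can be covered by $\lfloor s/3\rfloor$ slabs. Summing the detectors and subtracting a small constant realizes the labeling. Hence the $v$ points are shattered.

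**The cost of privacy.** Give the first point mass $1-4\alpha$ and each other point mass $4\alpha/(v-1)$. Choose the labels uniformly at random.

Changing one record changes the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. Flipping the label of one light point changes $4\alpha n/(v-1)$ records in expectation. So it changes the output law by at most $\rho=8\alpha\epsilon n/(v-1)$.

Each light point is therefore misclassified with probability at least $(1-\rho)/2$, and the expected error is at least $2\alpha(1-\rho)$. For this to be at most $\alpha$ we need $\rho\ge1/2$, which is the stated bound. $\square$
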